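# On the proof of quantitative stability in linear-quadratic optimization under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of an expected least-squares functional plus a Tikhonov term with weight $\alpha>0$ over a nonempty, closed, convex subset of a Hilbert space. Hoffhues, Römisch and Surowiec proved that the optimal value is Lipschitz continuous, and the solution Hölder continuous with exponent $1/2$, as functions of the underlying probability measure. Their result holds for any $\zeta$-distance whose generating class contains the integrands at the two solutions being compared. We give a shorter proof under the same hypotheses. It rests on the parallelogram law and one change of measure, and it yields both estimates in a single inequality, so the solutions need no separate perturbation argument. A standard refinement gives the best possible constant for this problem class, as we show by an example.

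## 1 Introduction

The probability measure in a stochastic program is rarely known exactly, and one would like to know how far optimal values and solutions move when it is replaced by another. The method of probability metrics [8] expresses such bounds through distances with $\zeta$-structure [13],

$$
d_{\mathfrak F}(\mathbb P,\mathbb Q)=\sup_{g\in\mathfrak F}\left|\int_\Omega g\,\mathrm d\mathbb P-\int_\Omega g\,\mathrm d\mathbb Q\right|, \tag{1}
$$

generated by a class $\mathfrak F$ of Borel functions. Taking for $\mathfrak F$ the integrands of the program at all feasible points gives the minimal information distance.

Hoffhues, Römisch and Surowiec [6] applied this method to convexly constrained least-squares problems in Hilbert space with a regularization term $\frac\alpha2\|\theta\|^2$, $\alpha>0$. Let $\nu(\mathbb P)$ denote the optimal value and $\theta_{\mathbb P}$ the solution. Their main result [6, Theorem 4] states that

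$$
|\nu(\mathbb P)-\nu(\mathbb Q)|\le d_{\mathfrak F}(\mathbb P,\mathbb Q),\qquad
\|\theta_{\mathbb P}-\theta_{\mathbb Q}\|\le 2\sqrt{\frac2\alpha\,d_{\mathfrak F}(\mathbb P,\mathbb Q)}, \tag{2}
$$

provided $\mathfrak F$ contains the integrands at $\theta_{\mathbb P}$ and $\theta_{\mathbb Q}$.

Estimates of this type have a long history, see [2,3,9,12]. The proofs known to us use one perturbation argument for the values and another for the solutions. In [6], the value estimate comes first and is then combined with a further change of measure and a quadratic growth inequality. The shortest alternative we know obtains the solution estimate by adding the growth inequalities of the two problems. This device is familiar from learning theory [4] and is written out for uniformly close objectives in [1, Lemma C.1]. The later papers [7,10] obtain Lipschitz estimates for the solutions, but in terms of derivatives of the integrands rather than the distance in (2).

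Our observation is that the second perturbation argument can be omitted. The usual proof of the value estimate discards a nonnegative remainder. If we keep it, and work with the problem whose optimal value is larger, the same line gives

$$
|\nu(\mathbb P)-\nu(\mathbb Q)|+\frac\alpha4\|\theta_{\mathbb P}-\theta_{\mathbb Q}\|^2\le d_{\mathfrak F}(\mathbb P,\mathbb Q)
$$

under the hypotheses of (2). This contains both parts of (2).

The tools are classical. The midpoint argument comes from the textbook proof of the Hilbert projection theorem [11, Theorem 4.10], and keeping the remainder in an optimality inequality is routine in the analysis of proximal methods [5]. Our contribution is only the arrangement that proves both estimates at once. We have not seen it in the stability literature, although so elementary a step may have been noticed elsewhere.

Sect. 2 fixes the notation. In Sect. 3 we state the problem and prove the midpoint inequality, which also gives existence and uniqueness. Sect. 4 contains the proof of (2). Sect. 5, which is not needed for that proof, determines the best constant.

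## 2 Notation

Let $\Omega$ be a Polish space and $\mathcal P(\Omega)$ the set of its Borel probability measures. We write $\mathbb E_{\mathbb P}$ for the integral with respect to $\mathbb P\in\mathcal P(\Omega)$. The supremum in (1) runs over those $g\in\mathfrak F$ that are integrable for both measures. It may be infinite, and it is symmetric in $\mathbb P$ and $\mathbb Q$.

The decision space $\Theta$ is a real Hilbert space with norm $\|\cdot\|$. The feasible set $\Theta_{\mathrm{ad}}\subset\Theta$ is nonempty, closed and convex.

## 3 The optimization problem

Our standing assumptions are taken from [6, Sect. 3]. Let $V\hookrightarrow H$ be a continuous embedding of real Hilbert spaces and let $\theta_d\in H$. For each $\omega\in\Omega$, let $S(\omega):\Theta\to V$ be a bounded linear operator and let $s(\omega)\in H$. Put

$$
f(\theta,\omega):=\frac12\|S(\omega)\theta-s(\omega)-\theta_d\|_H^2 .
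$$

We assume that $f(\theta,\cdot)$ is Borel measurable and $\mathbb P$-integrable for all $\theta\in\Theta_{\mathrm{ad}}$ and $\mathbb P\in\mathcal P(\Omega)$. For fixed $\alpha>0$, the problem is

$$
\nu(\mathbb P):=\inf_{\theta\in\Theta_{\mathrm{ad}}}F_{\mathbb P}(\theta),\qquad
F_{\mathbb P}(\theta):=\mathbb E_{\mathbb P}[f(\theta,\cdot)]+\frac\alpha2\|\theta\|^2 . \tag{3}
$$

As in the proof of [6, Theorem 4], the optimal value includes the regularization term. Clearly $0\le\nu(\mathbb P)<\infty$. Apart from integrability, we will use only that each $f(\cdot,\omega)$ is nonnegative, convex and continuous.

**Lemma 1** *Under the standing assumptions, for all $\mathbb P\in\mathcal P(\Omega)$ and $\theta,\eta\in\Theta_{\mathrm{ad}}$,*

$$
2\nu(\mathbb P)+\frac\alpha4\|\theta-\eta\|^2\le F_{\mathbb P}(\theta)+F_{\mathbb P}(\eta). \tag{4}
$$

*Proof* The midpoint $m=(\theta+\eta)/2$ is feasible. Convexity and the parallelogram law give

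$$
2f(m,\cdot)\le f(\theta,\cdot)+f(\eta,\cdot),\qquad
2\|m\|^2+\tfrac12\|\theta-\eta\|^2=\|\theta\|^2+\|\eta\|^2 .
$$

Integrate the first relation, add $\alpha/2$ times the second, and use $\nu(\mathbb P)\le F_{\mathbb P}(m)$. □

The next statement is [6, Theorem 1]. To keep the paper self-contained we derive it from (4), which avoids the weak topology.

**Theorem 1** *Under the standing assumptions, (3) has exactly one solution $\theta_{\mathbb P}$ for each $\mathbb P\in\mathcal P(\Omega)$.*

*Proof* By (4), any minimizing sequence is Cauchy. Its limit lies in the closed set $\Theta_{\mathrm{ad}}$ and is a minimizer by Fatou's lemma, since $f(\cdot,\omega)$ is continuous and nonnegative. By (4) again, any two minimizers coincide. □

## 4 Quantitative stability

We now prove the main result.

**Theorem 2** *Under the standing assumptions, let $\mathbb P,\mathbb Q\in\mathcal P(\Omega)$, and let the class $\mathfrak F$ of Borel functions contain $f(\theta_{\mathbb P},\cdot)$ and $f(\theta_{\mathbb Q},\cdot)$. Then*

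$$
|\nu(\mathbb P)-\nu(\mathbb Q)|+\frac\alpha4\|\theta_{\mathbb P}-\theta_{\mathbb Q}\|^2\le d_{\mathfrak F}(\mathbb P,\mathbb Q). \tag{5}
$$

*In particular, both estimates in (2) hold.*

*Proof* By symmetry, assume $\nu(\mathbb P)\ge\nu(\mathbb Q)$. Then

$$
\nu(\mathbb P)+\frac\alpha4\|\theta_{\mathbb P}-\theta_{\mathbb Q}\|^2\;\le\;F_{\mathbb P}(\theta_{\mathbb Q})\;\le\;\nu(\mathbb Q)+d_{\mathfrak F}(\mathbb P,\mathbb Q). \tag{6}
$$

The first inequality is (4) at $\theta_{\mathbb P},\theta_{\mathbb Q}$. The second holds because $F_{\mathbb P}(\theta_{\mathbb Q})-\nu(\mathbb Q)=\mathbb E_{\mathbb P}[f(\theta_{\mathbb Q},\cdot)]-\mathbb E_{\mathbb Q}[f(\theta_{\mathbb Q},\cdot)]$. Subtracting $\nu(\mathbb Q)$ gives (5). □

**Remark 1** The shortest earlier route to (2) mentioned in Sect. 1 has three parts:

- (a) a quadratic growth inequality, such as (4) with $\theta=\theta_{\mathbb P}$;
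- (b) for the values, the chain $\nu(\mathbb P)\le F_{\mathbb P}(\theta_{\mathbb Q})\le\nu(\mathbb Q)+d_{\mathfrak F}(\mathbb P,\mathbb Q)$ and symmetry;
- (c) for the solutions, the sum of (a) for $\mathbb P$ and for $\mathbb Q$, a regrouping of the four objective values, and two further changes of measure.

The proof above is (b), with (a) as its first inequality. Part (c) is removed and nothing replaces it. No accuracy is lost: starting from (4), part (c) gives $\|\theta_{\mathbb P}-\theta_{\mathbb Q}\|^2\le\frac4\alpha d_{\mathfrak F}(\mathbb P,\mathbb Q)$, which is contained in (5). Moreover, (6) tests the two measures against only one function, the integrand at the solution with the smaller optimal value.

The qualitative result [6, Theorem 2], proved there by extracting weakly convergent subsequences, follows at once.

**Corollary 1** *Under the standing assumptions, let $\mathbb P,\mathbb P_N\in\mathcal P(\Omega)$, and let $\mathfrak F$ contain $f(\theta_{\mathbb P},\cdot)$ and $f(\theta_{\mathbb P_N},\cdot)$ for all $N\in\mathbb N$. If $d_{\mathfrak F}(\mathbb P,\mathbb P_N)\to0$, then $\nu(\mathbb P_N)\to\nu(\mathbb P)$ and $\|\theta_{\mathbb P_N}-\theta_{\mathbb P}\|\to0$.*

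*Proof* Apply (5) with $\mathbb Q=\mathbb P_N$. □

## 5 The best constant and an example

Theorem 2 already improves the Hölder constant in (2) by a factor $\sqrt2$. The familiar sharp form of the growth inequality costs one passage to the limit and gains another factor $\sqrt2$.

**Proposition 1** *In the setting of Theorem 2,*

$$
|\nu(\mathbb P)-\nu(\mathbb Q)|+\frac\alpha2\|\theta_{\mathbb P}-\theta_{\mathbb Q}\|^2\le d_{\mathfrak F}(\mathbb P,\mathbb Q). \tag{7}
$$

*Proof* For $\lambda\in(0,1)$, the point $m=(1-\lambda)\theta_{\mathbb P}+\lambda\theta_{\mathbb Q}$ is feasible and satisfies

$$
\|m\|^2=(1-\lambda)\|\theta_{\mathbb P}\|^2+\lambda\|\theta_{\mathbb Q}\|^2-\lambda(1-\lambda)\|\theta_{\mathbb P}-\theta_{\mathbb Q}\|^2 .
$$

Together with the convexity of $f(\cdot,\omega)$, this gives

$$
\nu(\mathbb P)\le F_{\mathbb P}(m)\le(1-\lambda)\nu(\mathbb P)+\lambda F_{\mathbb P}(\theta_{\mathbb Q})-\frac\alpha2\lambda(1-\lambda)\|\theta_{\mathbb P}-\theta_{\mathbb Q}\|^2 .
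$$

Subtract $(1-\lambda)\nu(\mathbb P)$, divide by $\lambda$ and let $\lambda\downarrow0$. We obtain the first inequality of (6) with $\alpha/2$ in place of $\alpha/4$. The rest of the proof of Theorem 2 is unchanged. □

It is well known that uniform perturbations of a strongly convex objective allow no better than a square-root rate in general. The following example shows this within the class (3), for one fixed problem and the minimal information distance.

**Proposition 2** *For every $\alpha>0$ there are a problem (3) satisfying the standing assumptions and measures $\mathbb P,\mathbb Q_1,\mathbb Q_2,\dots$ such that, with $\mathfrak F=\{f(\theta,\cdot):\theta\in\Theta_{\mathrm{ad}}\}$,*

$$
0<d_{\mathfrak F}(\mathbb P,\mathbb Q_k)\to0
\qquad\text{and}\qquad
\frac{\frac\alpha2\|\theta_{\mathbb P}-\theta_{\mathbb Q_k}\|^2}{d_{\mathfrak F}(\mathbb P,\mathbb Q_k)}\to1 .
$$

*Hence, without further assumptions, neither the coefficient $\alpha/2$ in (7) nor the Hölder exponent $1/2$ can be increased.*

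*Proof* Let $\Omega=\{0,1,2,\dots\}$ carry the discrete metric. Let $\Theta=\ell^2(\Omega)$ with unit vectors $e_k$, and let $V=H=\mathbb R$ and $\theta_d=0$. Put $t_0=0$. For $k\ge1$ choose $t_k>0$ with $t_k\to0$ and $\alpha t_k^2\le\frac12$. Writing $q_k=\alpha t_k^2$, define

$$
\Theta_{\mathrm{ad}}=\{\theta\in\Theta:0\le\theta(k)\le t_k\text{ for all }k\},\qquad
S(k)\theta=\frac{\alpha t_k\theta(k)}{\sqrt{1-q_k}},\qquad
s(k)=\frac1{\sqrt{1-q_k}} .
$$

Both $S$ and $s$ are uniformly bounded, so the standing assumptions hold. The integrand is

$$
f(\theta,k)=\frac{(1-\alpha t_k\theta(k))^2}{2(1-q_k)} .
$$

Let $\mathbb P$ be the Dirac measure at $0$ and $\mathbb Q_k$ the Dirac measure at $k\ge1$. Since $f(\cdot,0)\equiv\frac12$, we have $\theta_{\mathbb P}=0$. Completing the square gives

$$
F_{\mathbb Q_k}(\theta)=\frac12+\frac{\alpha(\theta(k)-t_k)^2}{2(1-q_k)}+\frac\alpha2\sum_{j\ne k}\theta(j)^2 .
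$$

Thus $\theta_{\mathbb Q_k}=t_ke_k$ and $\frac\alpha2\|\theta_{\mathbb P}-\theta_{\mathbb Q_k}\|^2=q_k/2$.

As $\theta$ runs through $\Theta_{\mathrm{ad}}$, the values $f(\theta,k)$ fill the interval with endpoints $\frac{1-q_k}2$ and $\frac1{2(1-q_k)}$. Therefore

$$
d_{\mathfrak F}(\mathbb P,\mathbb Q_k)=\sup_{\theta\in\Theta_{\mathrm{ad}}}\left|f(\theta,k)-\frac12\right|=\frac{q_k}{2(1-q_k)} .
$$

This is positive and tends to zero, and the quotient in the statement equals $1-q_k\to1$. □

## 6 Conclusion

For the regularized problems (3), the Hölder estimate for the solutions is the remainder term in the Lipschitz estimate for the optimal values. Keeping that term proves the stability theorem of [6] under its original hypotheses, from the midpoint inequality and one change of measure. The proofs in Sects. 3 and 4 apply unchanged to any integrable integrand that is nonnegative, convex and continuous in $\theta$. They require $\alpha>0$ and a convex feasible set that does not depend on the measure. Convergence rates for specific approximations such as Monte Carlo sampling are a separate question, for which we refer to [7,10].
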